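# Estimating a typical template from rotated spherical images: a two-fifths law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $J$ copies of an unknown function on the sphere, each moved by its own unknown rotation and observed in white noise. The noise level is fixed and $J$ tends to infinity. The template has a power-law spectrum of regularity $s>0$, and it is typical in the sense that its harmonic components have independent uniform directions. We show that the best attainable squared $L^2$ error, up to a rotation, is $J^{-2s/(5(s+1))+o(1)}$ in probability. The upper bound holds for arbitrary rotations, with an estimator that knows $s$ and the noise level. The lower bound holds for every estimator when the rotations are uniform. With known rotations the rate is $J^{-s/(s+1)}$. In this model, $J$ unregistered images are therefore worth $J^{2/5+o(1)}$ registered ones, whatever the regularity.

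## 1 Introduction

In Grenander's pattern theory, a collection of similar images is described by a template and a group of transformations acting on it. Bigot, Loubes and Vimond [9], [10] studied this model for compact Lie groups. For a fixed number of images and vanishing noise, they estimate the transformations at the parametric rate, and they adapt their criterion to spherical images. One purpose of such a registration is to reconstruct the template from the aligned images.

It is often easier to collect more images than to reduce the noise in each. When the noise level is fixed, no individual rotation can be estimated consistently. The question is then how well the template can be reconstructed, and how much is lost by not knowing the rotations.

If the transformations have a known law with invertible Fourier coefficients, this is a deconvolution problem [7], [8]. That approach fails for uniform rotations, since the mean image is then constant. Non-band-limited signals under translations of $\mathbb R^d$ are treated in [2]. For uniform shifts on the circle, minimax rates are known for band-limited signals [5], with explicit dependence on the band limit when the coefficients decay like $k^{-\beta}$, $\beta<1/2$ [11].

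On the sphere, the results of [4], [6], [12] concern a fixed band limit. The closest quantitative work is that of Liu and Moitra [14], who analyse frequency marching for randomly perturbed band-limited functions and obtain guarantees that are quasi-polynomial in the band limit. To our knowledge, no polynomial rate was known for a non-band-limited spherical template under uniform rotations.

This paper determines the exact exponent for typical templates with a power-law spectrum. Ignorance of the rotations turns the sample size $J$ into $J^{2/5+o(1)}$. In fixed dimension, the difficulty of orbit recovery is governed by an integer, the order of the moments that identify the orbit [4]. Here the problem behaves as if this order were $5/2$.

Section 2 describes the model and the estimator. The results are stated in Section 3 and proved in Sections 4 and 5. Section 6 lists some open questions.

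## 2 A rotation model on the sphere and an estimator based on the Fourier transform

### 2.1 The Fourier transform on the sphere

Let $G=SO(3)$, with Haar probability $dg$. Let $V_\ell$ be the space of real spherical harmonics of degree $\ell$. It has dimension $d_\ell=2\ell+1$ and carries an irreducible orthogonal representation $\pi_\ell$. We write $\|\cdot\|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|_{op}$ for the operator norm. For $X\in\mathrm{End}(V_\ell)$ we put $|X|=\|X\|/\sqrt{d_\ell}$. Sets of degrees are written as intervals.

Under $X\mapsto\pi_c(g)X\pi_b(g)^T$, the space $\mathrm{Hom}(V_b,V_c)$ contains one copy of $V_a$ for each $a$ with $|b-c|\le a\le b+c$. We call this copy the *component of degree $a$*, and call the triple $(a,b,c)$ *admissible*. A product of maps of degrees at most $a$ and $a'$ has degree at most $a+a'$.

For each admissible triple, fix an invariant tensor of norm one in $V_a\otimes V_b\otimes V_c$. Let $[u,v]_c\in V_c$ be its contraction with $u\in V_a$ and $v\in V_b$. By Schur's lemma, contraction in the first slot is $d_a^{-1/2}$ times an isometry from $V_a$ into $V_b\otimes V_c$, and the ranges are orthogonal for distinct $a$. The same holds in the other slots. Hence

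$$\|[u,v]_c\|\le\frac{\|u\|\|v\|}{\sqrt{\max(d_a,d_b,d_c)}},\qquad \mathbb E\|[u,w]_c\|^2=\frac{\|u\|^2}{d_a}\quad\text{if }\mathbb Eww^T=I. \tag{1}$$

Let $A$ and $B$ be disjoint sets of degrees with $(a,b,c)$ admissible for all $(a,b)\in A\times B$. For $u=(u_\ell)$, we denote by $R_c(u)$ the matrix with columns

$$\Big(\frac{d_c}{\#A\,\#B}\Big)^{1/2}[u_a,u_b]_c,\qquad (a,b)\in A\times B .$$

We write $R^+=R^T(RR^T)^{-1}$.

### 2.2 A model for rotated images

We observe $dY_j(\omega)=f(g_j^{-1}\omega)\,d\omega+\epsilon\,dW_j(\omega)$ on the sphere, for $j=1,\dots,J$. The mean of $f$ is invariant and easy to estimate, so we take it to be zero. In the Fourier domain,

$$Y_{j\ell}=\pi_\ell(g_j)f_\ell+\epsilon W_{j\ell},\qquad \ell\ge1, \tag{2}$$

where the $W_{j\ell}$ are independent standard Gaussian vectors of $V_\ell$. The level $\epsilon>0$ is fixed and known. The loss is $\mathrm{dist}(\hat f,f)=\min_g\|\hat f-gf\|$.

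Fix $s>0$ and put $\alpha=s+1$. Let $\Theta(C_0)$ be the set of sequences $\theta$ with

$$C_0^{-1}\ell^{-\alpha}\le\theta_\ell\le C_0\ell^{-\alpha}.$$

Let $\Pi_\theta$ be the law of $f$ when $f_\ell=\theta_\ell x_\ell$ and the $x_\ell$ are independent and uniform on the spheres of radius $\sqrt{d_\ell}$. This is the uniform law on all templates with a given power spectrum. These templates satisfy $\sum_{\ell>K}\|f_\ell\|^2\asymp K^{-2s}$, and they belong to the Sobolev space $H^r$ exactly for $r<s$. Probabilities below refer to both the template and the data.

### 2.3 The estimator

After dividing the data by $\epsilon$, we may assume $\epsilon=1$. Fix $\delta\in(0,1/4)$ and a large integer $N_*$. Put $k=\lceil6s/\delta\rceil+1$, let $n$ be the largest multiple of $2k$ not exceeding $J^{1/(15\alpha)}$, and set

$$n'=\frac n{2k},\qquad P=\lceil n^{1/2+\delta}\rceil,\qquad t_*=\lceil n^{2-\delta}\rceil,\qquad K=(t_*+1)n .$$

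Split the images into $2k+2$ groups of size $\lfloor J/(2k+2)\rfloor$. The symbol $\operatorname{avg}_j$ denotes an average over the group in use. If a square root or an inverse below is undefined, we set $\hat f=0$.

**Step 1: the spectrum.** On the first group, compute $\hat\theta_\ell^2=\operatorname{avg}_j\|Y_{j\ell}\|^2/d_\ell-1$. For the other images put $y_{j\ell}=Y_{j\ell}/\hat\theta_\ell$.

**Step 2: low frequencies.** This step uses the second group. Let $N_i=13n(7/5)^{i-i_*}$, with $i_*$ chosen so that $N_*\le N_0<7N_*/5$, and let $\Lambda_i=(N_i,N_{i+1}]$.

Let $p$ be a finite list of generators of the invariant polynomials on $\bigoplus_{1\le\ell\le N_1}V_\ell$, each homogeneous in every component. Replacing monomials by Hermite polynomials gives an invariant unbiased estimator of $p(f)$. Averaging it and rescaling by the $\hat\theta_\ell$ gives an estimator $\hat p$ of $p(x)$. Let $(\hat x_\ell)_{\ell\le N_1}$ minimize $\|p(\cdot)-\hat p\|$ on the product of spheres.

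Then, for $c\in\Lambda_{i+1}$ with $c\le14n$, take for $A$ and $B$ the even and odd degrees of $\Lambda_i$, and set

$$\hat x_c=\big(R_c(\hat x)^+\big)^T\operatorname{avg}_jR_c(y_j)^Ty_{jc}. \tag{3}$$

This is frequency marching [4], with long strides as in [14].

**Step 3: registration in the mean.** For $n'\le a\le12n$, take $A=(P,2P]$ and $B=(a,a+P]$. For each image in the remaining $2k$ groups, put

$$D_{ja}=R_a(y_j)R_a(\hat x)^+ .$$

This is a very noisy but nearly unbiased estimate of $\pi_a(g_j)$. For $|c-b|\ge n'$, let $\mathcal D_j$ act on $\mathrm{Hom}(V_b,V_c)$ by $D_{ja}^T$ on the component of degree $a\le12n$, and by zero on higher components. Put

$$\hat C_{cb}=\operatorname{avg}_j\mathcal D_j(y_{jc}y_{jb}^T).$$

This estimates the components of degree at most $12n$ of $x_cx_b^T$.

**Step 4: high frequencies.** Let $I_t=(tn,(t+1)n]$. Round $t=14,\dots,t_*$ estimates the degrees in $I_t$ from those in $I_{t-1}$. Cut $I_{t-1}$ into $2k$ consecutive intervals of length $n'$, and call the first, third, fifth, etc. the *batches* $B_1,\dots,B_k$.

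For $b\in I_{t-1}$ and $c\in I_t$, define an auxiliary random map $T\in\mathrm{Hom}(V_b,V_c)$ as follows.

- Let $T^0$ be an isotropic Gaussian element of the component of degree $c-b$, with $\mathbb E\|T^0\|^2=d_c$.
- Let $T^1=\pi_c(h)T^0$, where $h$ is an independent rotation of angle $1/(t+1)$ about a uniform axis.
- Let $T$ be the projection of $T^1$ on degrees at most $6n$, multiplied by the constant that makes $\mathbb E\|T\|^2=d_c$.

Only the deterministic operator $Q_{cb}(X)=\mathbb E[\langle T,X\rangle T]$ is used. For $i=1,\dots,k$ in turn and $b\in B_i$, define

$$H_{cb}=\frac1{n'}Q_{cb}\Big(\hat C_{cb}-\sum_{b'\in B_1\cup\dots\cup B_{i-1}}H_{cb'}\hat C_{b'b}\Big),\qquad\text{and then}\qquad \hat x_c=\sum_{b\in B_1\cup\dots\cup B_k}H_{cb}\hat x_b . \tag{4}$$

The $2k$ groups are labelled by pairs $(i,\,t\bmod 2)$. In round $t$, the matrices $\hat C_{\cdot b}$ with $b\in B_i$ are computed from the group with that label. Finally,

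$$\hat f=\sum_{\ell\le K}\hat\theta_\ell\hat x_\ell .$$

Step 4 is a non-commutative relative of the Knox–Thompson recursion [13]. Each batch corrects the residual left by the previous ones, as in Kaczmarz-type iterations.

## 3 The optimal rate of convergence

**Theorem 1.** *Let $s>0$, $\epsilon>0$ and $\delta\in(0,1/4)$. If $N_*=N_*(J)$ tends to infinity slowly enough, the estimator of Section 2.3 satisfies, for every $C_0$,*

$$\sup_{\theta\in\Theta(C_0)}\ \sup_{g_1,\dots,g_J}\ \mathbb P\Big(\mathrm{dist}(\hat f,f)^2>J^{-\frac{2s}{5(s+1)}+\delta}\Big)\to0,\qquad f\sim\Pi_\theta .$$

**Theorem 2.** *Let $s,\epsilon,\delta>0$, $\theta\in\Theta(C_0)$ and $f\sim\Pi_\theta$. Let the rotations be uniform, independent of each other and of $f$. Then every estimator $\tilde f$, even one that knows $\theta$, satisfies*

$$\mathbb P\Big(\mathrm{dist}(\tilde f,f)^2\le J^{-\frac{2s}{5(s+1)}-\delta}\Big)\to0 .$$

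With known rotations, averaging and truncating at degree $J^{1/(2\alpha)}$ gives the rate $J^{-s/(s+1)}$. That exponent is optimal under $\Pi_\theta$: the mutual information is at most $\sum_\ell\frac{d_\ell}2\log(1+J\theta_\ell^2/\epsilon^2)=O(J^{1/\alpha})$, and the argument of Section 4.3 applies. Unknown rotations thus replace $J$ by $J^{2/5+o(1)}$.

The following count explains the exponent, although it is not a proof. A cubic invariant coupling two degrees near $K$ with a small degree $a$ can be measured when $JK^{-4\alpha}a^{-2\alpha}\ge1$. There are about $KL^2$ such invariants with $a\le L$, and about $K^2$ unknowns. This forces $L\approx K^{1/2}$, and so $J\approx K^{5\alpha}$.

### 3.1 The special case of Gaussian random fields

**Corollary 1.** *The conclusions of Theorems 1 and 2 hold when $f$ is an isotropic Gaussian field whose coefficients of degree $\ell\ge1$ are centred with variance of order $\ell^{-2s-2}$.*

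*Proof.* Given the norms $\|f_\ell\|$, the field has law $\Pi_\theta$ with $\theta_\ell=\|f_\ell\|/\sqrt{d_\ell}$. Almost surely, $\theta$ belongs to some $\Theta(C_0)$. The result follows by dominated convergence. ∎

## 4 Proof of the lower bound

We take $\epsilon=1$ and put $\rho=\|f\|^2$, which is not random. Let $P_f$ be the law of one image and $P_0$ the law of pure noise. Then

$$p_f=\frac{dP_f}{dP_0}=\int e^{\langle gf,Y\rangle-\rho/2}dg,\qquad \langle p_f,p_{f'}\rangle_{L^2(P_0)}=\int e^{\langle f,gf'\rangle}dg .$$

Since $\int gf\,dg=0$, Jensen's inequality gives $p_f\ge e^{-\rho/2}$, as in [5]. Bounding the Kullback–Leibler divergence by the chi-square divergence, we obtain

$$\mathrm{KL}(P_f\|P_{f'})\le e^{\rho/2}\|p_f-p_{f'}\|^2 . \tag{5}$$

Averaging over $G$ is a contraction of $L^2(P_0)$, so we also have

$$\|p_f-p_{f'}\|^2\le2(e^\rho-e^{\langle f,f'\rangle})\le e^\rho\|f-f'\|^2. \tag{6}$$

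### 4.1 Counting invariants

Write $L^2(\Pi_\theta)=\bigoplus_m\mathcal H_m$. Here $m=(m_\ell)$ is a finitely supported sequence of nonnegative integers, and $\mathcal H_m$ is the tensor product over $\ell$ of the spaces of harmonic polynomials of degree $m_\ell$ in $x_\ell$.

By the Funk–Hecke and Rodrigues formulas [3], a smooth kernel $F(\langle u,u'\rangle)$ on the unit sphere of $\mathbb R^d$ acts on harmonics of degree $r$ by a scalar. This scalar is a weighted average of $F^{(r)}$ over $[-1,1]$, divided by $d(d+2)\cdots(d+2r-2)$. Hence the kernel $e^{\langle f,f'\rangle}$ acts on $\mathcal H_m$ by a scalar

$$0<\lambda_m\le e^\rho w_m,\qquad w_m=\prod_\ell w_{\ell,m_\ell},\qquad w_{\ell,r}=\prod_{0\le i<r}\frac{\theta_\ell^2d_\ell}{d_\ell+2i}.$$

The kernel $\langle p_f,p_{f'}\rangle$ acts by $\lambda_m$ on the invariant subspace $\mathcal H_m^G$, and by zero on its complement. Let $(\varphi_i)$ be a union of orthonormal bases of the spaces $\mathcal H_m^G$. Then

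$$p_f=\sum_i\varphi_i(f)u_i,\qquad u_i=\mathbb E[\varphi_i(f)p_f]. \tag{7}$$

The $u_i$ are orthogonal in $L^2(P_0)$, and $\|u_i\|^2=\lambda_m$ when $\varphi_i\in\mathcal H_m^G$.

Let $\mathrm{top}(m)$ be the largest $\ell$ with $m_\ell>0$, and let $\mathrm{top}(0)=0$.

**Lemma 1.** *For $1/\alpha<q<1$ and $L\ge1$,*

$$\sum_{\mathrm{top}(m)>L}\lambda_m^q\dim\mathcal H_m^G\le CL^{1-4\alpha q}.$$

*Proof.* Put $z=2\alpha q>2$. View $m$ as a multiset $\ell_1\ge\dots\ge\ell_r$ of degrees. If $\mathcal H_m^G\neq0$, then $r\ge2$ and $\ell_1\le(r-1)\ell_2$.

Let $m'$ be obtained by removing $\ell_1$ and $\ell_2$, and put $S_{m'}=\bigotimes_\ell\mathrm{Sym}^{m'_\ell}V_\ell$. Then $\mathcal H_m$ embeds equivariantly in $V_{\ell_1}\otimes V_{\ell_2}\otimes S_{m'}$. Since $V_{\ell_1}\otimes V_a$ has at most $d_a$ irreducible constituents,

$$\sum_{\ell_2}\dim(V_{\ell_1}\otimes V_{\ell_2}\otimes S_{m'})^G\le\dim S_{m'}.$$

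Moreover,

$$\lambda_m^q\le C(\theta_{\ell_1}^2\theta_{\ell_2}^2w_{m'})^q\le C\ell_1^{-2z}(r-1)^zw_{m'}^q,$$

and $(r-1)^z\le C2^{r-2}$. The sum in the lemma is therefore at most

$$CL^{1-2z}\prod_\ell\sum_{i\ge0}2^i\binom{d_\ell+i-1}{i}w_{\ell,i}^q .$$

Each factor is finite, because $w_{\ell,i}\le(\theta_\ell^2d_\ell)^i/i!$. For large $\ell$, the factor is at most $(1-2\theta_\ell^{2q})^{-d_\ell}$. The product converges since $\sum_\ell\ell^{1-z}<\infty$. ∎

### 4.2 The information in the sample

Let $L=\lceil J^{1/(5\alpha)}\rceil$ and $D=L^{1+\alpha q}$. Then $L^2\le D$ and $J^qL^{1-4\alpha q}\le D$. Split (7) as $p_f=p^1_f+p^2_f+p^3_f$.

- The part $p^1_f$ collects the terms with $\mathrm{top}(m)\le L$. It equals $\mathbb E[p_f\mid f_1,\dots,f_L]$. By (6), it is a Lipschitz function of a bounded vector of dimension at most $(L+1)^2$.
- The part $p^2_f$ collects the terms with $\mathrm{top}(m)>L$ and $\lambda_m\ge1/J$. It has norm at most $e^{\rho/2}$. By Lemma 1, it lies in a fixed space of dimension at most $CD$.
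- The remainder satisfies $\mathbb E\|p^3_f\|^2\le CJ^{q-1}L^{1-4\alpha q}\le CD/J$, again by Lemma 1.

We now use a covering argument in the manner of [17]. There is a function $Z$ of $f$, taking at most $e^{CD\log J}$ values, such that $p^1_f$ and $p^2_f$ vary by at most $1/J$ on each level set of $Z$. Let $f'$ be a conditionally independent copy of $f$ given $Z$. By convexity and (5), the mutual information between $f$ and the sample satisfies

$$I(f;Y)\le H(Z)+J\,\mathbb E\,\mathrm{KL}(P_f\|P_{f'})\le CD\log J. \tag{8}$$

### 4.3 End of the proof of Theorem 2

We claim that for some $c_0>0$ and all large $N$,

$$\sup_h\Pi_\theta\big(\mathrm{dist}(h,f)^2\le c_0N^{-2s}\big)\le e^{-N^2/10}. \tag{9}$$

Project on the degrees in $(N,2N]$. If the event is not empty, the projection of $h$ has norm $O(N^{-s})$, so its orbit map is $O(N^{1-s})$-Lipschitz. At the cost of replacing $c_0$ by $4c_0$, we may restrict the rotation to a fixed net of $O(N^3)$ points.

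Fix a point of this net. If $c_0$ is small, the event forces at least $N/2$ of the $x_\ell$ to lie within $\sqrt{d_\ell}/2$ of prescribed vectors. Each such condition confines $x_\ell$ to a cap of angular radius $\pi/3$, which has probability at most $e^{-d_\ell/8}$. The total probability is at most $CN^32^Ne^{-N^2/8}$, which proves (9).

Fano's inequality, with (8) and (9), gives

$$\mathbb P\big(\mathrm{dist}(\tilde f,f)^2\le c_0N^{-2s}\big)\le\frac{10\,(I(f;Y)+\log2)}{N^2}\le\frac{CL^{1+\alpha q}\log J}{N^2}.$$

Take $N=\lceil LJ^{\delta/(3s)}\rceil$ and $q$ close enough to $1/\alpha$. The right-hand side tends to zero, and $c_0N^{-2s}\ge J^{-2s/(5\alpha)-\delta}$ for large $J$. ∎

## 5 Proof of the upper bound

The contribution of an image to $\hat\theta$, to $\hat p$, to (3) or to $\hat C$ does not change when that image is rotated. Since the noise is isotropic, we may assume that every $g_j$ is the identity.

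Fix $N_*$ and $C_0$. We write $u\lesssim v$ if $u\le(\log J)^Cv$ for large $J$, with constants depending only on $s,\delta,C_0,N_*$. "With high probability" means with probability $1-o(1)$, uniformly in $\theta\in\Theta(C_0)$. We shall prove that

$$\mathrm{dist}(\hat f,f)^2\lesssim K^{-2s}\quad\text{with probability at least }1-C/N_*-o(1), \tag{10}$$

where $C$ is absolute. Since $K\asymp J^{(3-\delta)/(15\alpha)}$, Theorem 1 then follows by a diagonal argument in $N_*$ and $C_0$.

The conditional law of $\hat\theta$ given $x$ does not depend on $x$. Hence $\hat\theta$ is independent of $x$ and of the noise in the other groups. By chi-square tail bounds, the ratios $\kappa_\ell=\theta_\ell/\hat\theta_\ell$ satisfy, with high probability,

$$(\kappa_\ell-1)^2\lesssim\ell^{4\alpha-1}/J\qquad\text{for all }\ell\le K. \tag{11}$$

We condition on such a value of $\hat\theta$. Then $y_{j\ell}=\kappa_\ell x_\ell+W_{j\ell}/\hat\theta_\ell$.

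Rotating the initial estimate $(\hat x_\ell)_{\ell\le N_1}$ rotates all later estimates in the same way. We may therefore assume that it is optimally aligned with $(x_\ell)_{\ell\le N_1}$. This alignment involves only degrees at most $N_1$. Put $e_\ell=\hat x_\ell-x_\ell$.

### 5.1 Low frequencies

We use two standard inequalities for matrices of size at most $d$, valid for $r\ge\max(2,\log d)$. The first is the non-commutative Khintchine inequality [15]. For independent standard Gaussian or Rademacher variables $\gamma_i$,

$$\Big\|\,\big\|\textstyle\sum\gamma_iA_i\big\|_{op}\Big\|_{L^r}\le C\sqrt r\,\max\Big(\big\|\sum A_iA_i^T\big\|_{op},\big\|\sum A_i^TA_i\big\|_{op}\Big)^{1/2}. \tag{12}$$

By Jensen's inequality in the radial variable, (12) also holds when the $\gamma_i$ are the coordinates of some $x_\ell$.

The second follows from (12) by symmetrization [16]. For independent positive semidefinite matrices $X_i$, put $\mu=\|\sum\mathbb EX_i\|_{op}$ and $M=\|\max_i\|X_i\|_{op}\|_{L^r}$. Then

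$$\Big\|\,\big\|\textstyle\sum(X_i-\mathbb EX_i)\big\|_{op}\Big\|_{L^r}\le C\big(\sqrt{r\mu M}+rM\big). \tag{13}$$

The next lemma plays the role of the conditioning bounds in [14].

**Lemma 2.** *Let $C_1,\zeta>0$. Suppose that $c/C_1\le b\le C_1c$ for $b\in B$, that $\#A\le C_1a$ for $a\in A$, and that $\#A,\#B\ge c^{1/2+\zeta}/C_1$. Then*

$$\mathbb P\big(\|R_c(x)R_c(x)^T-I\|_{op}>1/10\big)\le C(C_1,\zeta)\,c^{-2}.$$

*Proof.* Write $U\prec u$ if $\|U\|_{L^r}\le Cr^Cu$ for all $r\ge C\log c$. This relation is preserved by products, and by maxima over polynomially many variables.

Let $T_{ab}$ be the map $v\mapsto[x_a,v]_c$, and let $v_{ab}=[x_a,x_b]_c$. By Schur's lemma, $\|T_{ab}\|=1$ and $\mathbb ET_{ab}T_{ab}^T=I/d_c$. Inequality (12) gives

$$\|T_{ab}\|_{op}^2\prec1/c,\qquad\|v_{ab}\|\prec1,\qquad\big\|\mathbb E[v_{ab}v_{ab}^T\mid x_b]\big\|_{op}\prec1/a .$$

Apply (13) to the sum over $a$, conditionally on $x_b$. Since $\sum_{a\in A}1/a\le C_1$, we get $\|\sum_av_{ab}v_{ab}^T\|_{op}\prec1$.

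Given $(x_a)_{a\in A}$, the matrix $R_c(x)R_c(x)^T$ is thus a sum over $b$ of independent positive matrices with norms $\prec c^{-2\zeta}$. Its conditional mean is $\operatorname{avg}_aZ_a$, where $Z_a=\operatorname{avg}_bd_cT_{ab}T_{ab}^T$. The $Z_a$ are independent, have mean $I$, and have norms $\prec1$. Two more applications of (13) give

$$\|R_c(x)R_c(x)^T-I\|_{op}\prec(\#A)^{-1/2}+c^{-\zeta}.$$

Markov's inequality concludes the proof. ∎

**Lemma 3.** *There is an event $\mathcal E$, depending only on degrees at most $13n$, with $\mathbb P(\mathcal E)\ge1-C/N_*-o(1)$. On $\mathcal E$ we have $\|e_\ell\|\le1/n$ for $\ell\le13n$, and*

$$\mathbb E\big[\|e_\ell\|^2\mathbf 1_{\mathcal E}\big]\lesssim\ell^{1+6\alpha}/J\qquad\text{for }\ell\le14n .$$

*Proof.* Consider first the degrees at most $N_1$. Almost surely $x$ has trivial stabilizer, as this already holds for $(x_1,x_2)$. Every linear function on a small normal slice to the orbit of $x$ then extends to a smooth invariant function. By averaging, invariant polynomials are locally $C^1$-dense among such functions. So the differential of $p$ at $x$ is injective on the normal space.

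Since $p$ separates orbits, compactness gives $\mathrm{dist}(x',x)\le C(x)\|p(x')-p(x)\|$ on the product of spheres, with $C(x)<\infty$. With high probability $\|\hat p-p(x)\|^2\lesssim1/J$, and hence $\sum_{\ell\le N_1}\|e_\ell\|^2\lesssim1/J$.

Let $\mathcal E_i$ be the event that this last bound holds, that $\|e_\ell\|\le1/n$ for $\ell\le N_{i+1}$, and that $\|R_c(x)R_c(x)^T-I\|_{op}\le1/10$ for $c\in\Lambda_1\cup\dots\cup\Lambda_{i+1}$. It depends only on degrees at most $N_{i+1}$. For $i\ge1$, put

$$\tau_i^2=\max_{c\in\Lambda_i,\ c\le14n}\mathbb E\big[\|e_c\|^2\mathbf 1_{\mathcal E_{i-1}}\big]/d_c .$$

Let $c\in\Lambda_{i+1}$. On $\mathcal E_i$, (1) gives $\|R_c(\hat x)-R_c(x)\|^2\le C/n$. So $\|R_c(\hat x)^+\|_{op}\le1.1$, and (3) yields

$$\|e_c\|\le1.1\,\big\|(R_c(\hat x)-R_c(x))^Tx_c\big\|+1.1\,\big\|\operatorname{avg}_jR_c(y_j)^Ty_{jc}-R_c(x)^Tx_c\big\|. \tag{14}$$

We have $\mathbb E\langle[y_{ja},y_{jb}]_c,y_{jc}\rangle^2=\prod_{\ell\in\{a,b,c\}}(\kappa_\ell^2+\hat\theta_\ell^{-2})\lesssim c^{6\alpha}$. Together with (11), this shows that the second norm in (14) has mean square $\lesssim d_cc^{6\alpha}/J$.

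Averaged over $x_c$, the square of the first norm equals

$$d_c\operatorname{avg}_{a,b}\big\|[e_a,x_b]_c+[x_a,e_b]_c+[e_a,e_b]_c\big\|^2 .$$

For $i\ge1$ and distinct $a,b\in\Lambda_i$, the variable $e_a\mathbf 1_{\mathcal E_{i-1}}$ is independent of $x_b$. By (1), the three terms therefore have $L^2$ norms on $\mathcal E_i$ at most $\tau_i$, $\tau_i$ and $\tau_i/n$. Hence

$$\tau_{i+1}\le2.3\,\tau_i+(\log J)^CN_i^{3\alpha}J^{-1/2}.$$

Inequality (14) also gives $\tau_1\lesssim J^{-1/2}$ directly. Since $2.3<(7/5)^3$, it follows that $\tau_i\lesssim N_i^{3\alpha}J^{-1/2}$.

Take $\mathcal E=\mathcal E_{i_*-1}$. By Lemma 2, the conditions on the matrices $R_c(x)$ fail with total probability at most $C/N_*$. By Markov's inequality, the probability that the first failure is a condition $\|e_\ell\|\le1/n$ with $\ell>N_1$ is $\lesssim n^{4+6\alpha}/J$, which tends to zero. ∎

### 5.2 The matrices $\hat C$

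Let $\mathcal G$ be generated by the $x_\ell$ with $\ell\le13n$, by all the noise of the second group, and by the noise of degree at most $13n$ in the last $2k$ groups. Put

$$\eta=n^{-\delta},\qquad\sigma_t^2=\frac{(Pn)^{2\alpha}(tn)^{4\alpha}}J,\qquad\beta_t^2=n^{4-9\alpha}+\frac{(tn)^{4\alpha-1}}J .$$

Since $J\asymp n^{15\alpha}$ and $t\le t_*\le n^2$,

$$\sigma_t^2\lesssim\eta\,(tn/K)^{4\alpha},\qquad t^2\beta_t^2\lesssim n^{8-9\alpha}+\sigma_t^2\lesssim\eta . \tag{15}$$

**Lemma 4.** *There is an event $\mathcal E'\in\mathcal G$, contained in $\mathcal E$ and with $\mathbb P(\mathcal E\setminus\mathcal E')=o(1)$, on which the following holds for every round $t$ and batch $B_i$. Up to components of degree above $12n$,*

$$\hat C_{cb}=x_cx_b^T+\int(U_cx_c)(U'_bx_b)^T\,d\mu(U,U')+\Omega_{cb} \tag{16}$$

*for $b\in B_i$ and $c\in I_t\cup B_1\cup\dots\cup B_{i-1}$.*

*Here $\mu$ is a $\mathcal G$-measurable signed measure of total variation $\lesssim\beta_t$, carried by pairs of sequences of matrices with operator norm at most one. Given $\mathcal G$ and $x$, the family $\Omega$ is centred with covariance operator $\lesssim\sigma_t^2\,\mathrm{Id}$, and the families for distinct $(t,i)$ depend on disjoint sets of noise variables.*

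*Proof.* Lemma 2 applies to the sets of Step 3. So with high probability $\|R_a(x)R_a(x)^T-I\|_{op}\le1/10$ for all $a\in[n',12n]$. By (1), Lemma 3 and (11),

$$\mathbb E\big[\|R_a(\hat x)-R_a(x)\|^2\mathbf 1_{\mathcal E}\big]\lesssim\frac{n^{2+6\alpha}}J,\qquad\mathbb E\|\operatorname{avg}_jR_a(y_j)-R_a(x)\|^2\lesssim\frac{n^{1+4\alpha}}J .$$

Put $\bar D_a=\operatorname{avg}_jD_{ja}$. Outside a subset of $\mathcal E$ of probability $o(1)$, we thus have $\|R_a(\hat x)^+\|_{op}\le1.1$ for all $a$, and

$$\sum_ad_a\|\bar D_a-I\|^2\lesssim n^{4+6\alpha}/J\lesssim n^{4-9\alpha}. \tag{17}$$

Next, the orthogonality of ranges recalled in Section 2.1 gives, for any vector $v=(v_{pq})$ indexed by $A\times B$,

$$\mathbb E\big[\|R_a(y_j)v\|^2\mid x\big]=\|R_a(\kappa x)v\|^2+\frac{d_a}{P^2}\sum_{p,q}v_{pq}^2\Big(\frac{\kappa_p^2}{\hat\theta_q^2}+\frac{\kappa_q^2}{\hat\theta_p^2}+\frac1{\hat\theta_p^2\hat\theta_q^2}\Big).$$

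When $\|R_a(x)\|_{op}\le2$, this is $\lesssim(Pn)^{2\alpha}\|v\|^2$. By (1), $\mathbb E\|R_a(y_j)\|^4\lesssim n^4(Pn)^{4\alpha}$. So $\operatorname{avg}_jR_a(y_j)^TR_a(y_j)$ differs from its conditional mean by $\lesssim n^2(Pn)^{2\alpha}J^{-1/2}$ in $L^2$. After removing another event of probability $o(1)$, we get

$$\big\|\operatorname{avg}_jD_{ja}^TD_{ja}\big\|_{op}\lesssim(Pn)^{2\alpha}\qquad\text{for all }a. \tag{18}$$

Let $\mathcal E'$ be the part of $\mathcal E$ on which (17) and (18) hold for all $2k$ groups.

Put $\psi(g)=\sum_ad_a\langle\bar D_a^T-I,\pi_a(g)\rangle$. By Schur orthogonality, $\int\psi\,\pi_a\,dg=\bar D_a^T-I$, and $\|\psi\|_{L^1}^2$ is at most the sum in (17). Up to degrees above $12n$, the conditional mean of $\hat C_{cb}$ is therefore

$$\kappa_c\kappa_b\Big(x_cx_b^T+\int(\pi_c(g)x_c)(\pi_b(g)x_b)^T\psi(g)\,dg\Big).$$

Writing $\kappa_c\kappa_b=1+(\kappa_c-1)\kappa_b+(\kappa_b-1)$ and using (11) gives the first two terms of (16).

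Finally, $\sum\langle Z_{cb},\hat C_{cb}\rangle$ is an average over $j$ of bilinear forms in two disjoint sets of coordinates of $Y_j$. The $j$th form has blocks $\mathcal D_j^*Z_{cb}/(\hat\theta_c\hat\theta_b)$. Its conditional variance is at most $1+\|f\|^2$ times its squared Hilbert–Schmidt norm. By (18), the variance of the average is $\lesssim\sigma_t^2\sum\|Z_{cb}\|^2$. ∎

Components of degree above $12n$ have no effect in (4). Indeed $\langle T,H_{cb'}X\rangle=\langle H_{cb'}^TT,X\rangle$, and both $T$ and $H_{cb'}$ have degree at most $6n$. We may thus use (16) as an exact identity. From now on we work conditionally on $\mathcal G$, on the event $\mathcal E'$.

### 5.3 Diffusion of errors

Step 4 has about $n^{2-\delta}$ rounds, so we must show that their errors do not add up. The reason is that each error is spread out by the later rounds. A similar averaging underlies synchronization on grids [1].

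For the random map $T$ of round $t$, define

$$\mathcal K_{cb}(X)=\mathbb E[TXT^T],\qquad\Phi_i(X)_c=\operatorname{avg}_{b\in B_i}\mathcal K_{cb}(X_b).$$

For families of vectors $u$ and $v$, let $uv^T$ denote the family $(u_bv_b^T)_b$. The definitions give

$$\operatorname{avg}_{b\in B_i}Q_{cb}(wv_b^T)\,u_b=\Phi_i(uv^T)_c\,w . \tag{19}$$

**Lemma 5.** *The map $\mathcal K_{cb}$ is equivariant, sends $I$ to $I$, and preserves the normalized trace. It contracts both $|\cdot|$ and $\|\cdot\|_{op}$. There is $c_0>0$ such that, for large $J$ and $X$ in the component of degree $a$,*

$$|\mathcal K_{cb}X|^2\le(1+c_0a^2/t^2)^{-1}|X|^2 .$$

*Proof.* The law of $T$ is $G$-invariant. So $\mathcal K_{cb}$ is equivariant, and Schur's lemma gives $\mathbb ETT^T=I$ and $\mathbb ET^TT=(d_c/d_b)I$. The contraction properties follow by applying Cauchy–Schwarz to

$$\langle Z,\mathcal K_{cb}X\rangle=\mathbb E\langle ZT,TX\rangle,\qquad\langle u,\mathcal K_{cb}(X)v\rangle=\mathbb E\langle T^Tu,XT^Tv\rangle .$$

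These statements also hold for the maps $\mathcal K^0$ and $\mathcal K^1$ built from $T^0$ and $T^1$.

Let $\omega=1/(t+1)$. On the component of degree $a$ we have $\mathcal K^1=\chi_a\mathcal K^0$, where

$$\chi_a=\frac1{d_a}\sum_{|r|\le a}\cos(r\omega)=\frac{\sin(d_a\omega/2)}{d_a\sin(\omega/2)} .$$

If $a\omega\le1$, the first expression gives $0\le\chi_a\le1-a^2\omega^2/10$. If $a\omega\ge1$, the second gives $|\chi_a|\le\min(0.9,\,2/(a\omega))$. Thus $\chi_a^2\le(1+2c_0a^2/t^2)^{-1}$ for some $c_0>0$.

It remains to pass from $T^1$ to $T$. We have $\pi_c(h)=e^{\omega S}$, where $S$ has degree one and $\|\omega S\|_{op}=\omega c\le n$. The Taylor polynomial of order $4n$ approximates this exponential within $Ce^{-n}$. Since $T^0$ has degree at most $2n$, the fraction $\varpi$ of $\mathbb E\|T^1\|^2$ carried by degrees above $6n$ is at most $Ce^{-2n}$.

Distinct components of $T^1$ are uncorrelated, by Schur's lemma. Hence $\mathcal K^1=(1-\varpi)\mathcal K_{cb}+\varpi\mathcal K'$ for another contraction $\mathcal K'$. As $a$ and $t$ are polynomially bounded in $n$, this exponentially small change is absorbed by halving the constant when $a\ge1$. For $a=0$, the bound is the contraction property. ∎

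Consider a random family $\xi=(\xi_c)$, with $\xi_c\in\mathrm{End}(V_c)$, indexed by a batch or by some $I_t$. We say that $\xi$ has *spread at most $\gamma$* if there are deterministic positive semidefinite matrices $\Gamma_c$ such that

$$\operatorname{avg}_c\frac{\operatorname{tr}\Gamma_c}{d_c}\le\gamma,\qquad\operatorname{Var}\sum_c\langle Z_c,\xi_c\rangle\le\sum_c\langle Z_c,\Gamma_cZ_c\rangle\quad\text{for all }Z .$$

We call $\xi$ *white* if one can take $\Gamma_c=CI$, with $C$ depending only on $k$. By Cauchy–Schwarz, an integral of families of spread at most $\gamma$, against a signed measure of total variation $\beta$, has spread at most $\beta^2\gamma$.

**Lemma 6.**

*(a) If $\xi$ has spread at most $\gamma$, then $\Phi_i(\xi)$ has spread at most $C\gamma$. If $\xi$ is white, so is $\Phi_i(\xi)$.*

*(b) Let $B\subset I_t$ be a batch and let $\Psi(\xi)=\operatorname{avg}_{b\in B}\Psi_b\xi_b$. Suppose that each $\Psi_b:\mathrm{End}(V_b)\to\mathrm{End}(V_c)$ is equivariant, with $|\Psi_bX|\le\lambda_a|X|$ in degree $a$. If $\xi$ is centred with spread at most $\gamma$, then*

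$$\mathbb E|\Psi(\xi)|^2\le\frac{C\gamma}{tn^2}\sum_{a\le2K}d_a\lambda_a^2 .$$

*(c) Let $\xi$ have spread at most $\gamma$, with $\mathbb E|\xi_c|^2\le\gamma'$ for all $c$. Let $F$ be white and independent of $\xi$. Then $(\xi_cF_c)$ has spread at most $\gamma\max_c\|\mathbb EF_c\|_{op}^2+C\gamma'$, and $\mathbb E|\xi_cF_c|^2\le\gamma'\|\mathbb EF_cF_c^T\|_{op}$.*

*Proof.* (a) For any $X$ we have $\langle X,\Gamma^{1/2}\mathcal K_{cb}^*Z\rangle=\mathbb E\langle XT^T,\Gamma^{1/2}T^TZ\rangle$. Cauchy–Schwarz therefore gives

$$\|\Gamma^{1/2}\mathcal K_{cb}^*Z\|^2\le(d_c/d_b)\,\langle Z,\mathcal K_{cb}(\Gamma)Z\rangle .$$

Hence

$$\operatorname{Var}\sum_c\langle Z_c,\Phi_i(\xi)_c\rangle\le\sum_b\Big\|\frac1{n'}\sum_c\Gamma_b^{1/2}\mathcal K_{cb}^*Z_c\Big\|^2\le C\sum_c\langle Z_c,\Phi_i(\Gamma)_cZ_c\rangle .$$

It remains to recall that $\Phi_i$ preserves the identity and the average normalized trace.

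(b) Let $\mathbf L_\Gamma$ denote left multiplication by $\Gamma$. The covariance of $\xi$ is dominated by $\bigoplus_b\mathbf L_{\Gamma_b}$, so

$$\mathbb E\|\Psi(\xi)\|^2\le n'^{-2}\sum_b\operatorname{tr}(\mathbf L_{\Gamma_b}\Psi_b^*\Psi_b).$$

Since $\Psi_b^*\Psi_b$ is equivariant, we may replace $\Gamma_b$ by its average over conjugation by $G$, which is $(\operatorname{tr}\Gamma_b/d_b)I$. Finally, $\operatorname{tr}\Psi_b^*\Psi_b\le(d_c/d_b)\sum_ad_a\lambda_a^2$ and $d_b\ge tn$.

(c) Conditioning on $\xi$ gives

$$\operatorname{Var}\sum_c\langle Z_c,\xi_cF_c\rangle\le\operatorname{Var}\sum_c\langle Z_c(\mathbb EF_c)^T,\xi_c\rangle+C\sum_c\langle Z_c,\mathbb E[\xi_c\xi_c^T]Z_c\rangle .$$

This proves the first claim. The second follows from independence. ∎

By Lemmas 5 and 6(b), a centred family of spread at most $\gamma$ satisfies, in any round $t$,

$$\mathbb E|\Phi_i(\xi)_c|^2\lesssim\gamma t/n^2\lesssim\gamma\eta . \tag{20}$$

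### 5.4 Analysis of one round

Let $\mathcal F_t$ be generated by $\mathcal G$, by the $x_\ell$ with $\ell\le tn$, and by the noise used in rounds up to $t$. Formulas (3) and (4) show that, for $t\ge13$ and $c\in I_t$,

$$e_c=L_cx_c+\nu_c,$$

where the matrix $L_c$ and the vector $\nu_c$ are $\mathcal F_t$-measurable. In particular, $L_c=\mathbb E[e_cx_c^T\mid\mathcal F_t]$. Put

$$L^t=(L_c)_{c\in I_t},\qquad M_t=\operatorname{avg}_{c\in I_t}\frac{\|L_c\|^2+\|\nu_c\|^2}{d_c},\qquad r_t=\eta^{k-1}+\sigma_t^2+\beta_t^2 .$$

**Lemma 7.** *Conditionally on $\mathcal F_{t-1}$, the following hold for $c\in I_t$.*

*(i) $\mathbb E\|e_c\|^2/d_c\lesssim|\Phi_1(L^{t-1})_c|^2+\eta M_{t-1}+r_t$.*

*(ii) $\mathbb E\,e_cx_c^T=\Phi_1(L^{t-1})_c+\Delta_c$, where $|\Delta_c|^2\lesssim\beta_t^2(1+M_{t-1})$.*

*(iii) The family $(e_cx_c^T)$ has spread $\lesssim M_{t-1}+r_t$.*

*Proof.* Write $M=M_{t-1}$.

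*Expansion.* Unfolding (4) expresses $\hat x_c$ as a sum over chains $i_1<\dots<i_r$, with signs $(-1)^{r-1}$. The term of a chain is multilinear in $r$ families of matrices $\hat C$, which we call its *links*. Link $h$ has its columns in $B_{i_h}$. Its rows are in $B_{i_{h-1}}$, or in $I_t$ if $h=1$.

Suppose that each link $h$ is replaced by a family of the form $u^h_{b'}(v^h_b)^T$. By (19), the term becomes

$$\Phi_{i_r}\big(\hat x(v^r)^T\big)_c\ \Phi_{i_{r-1}}\big(u^r(v^{r-1})^T\big)_c\cdots\Phi_{i_1}\big(u^2(v^1)^T\big)_c\ u^1_c . \tag{21}$$

Insert (16) in each link, and put $S_i=\Phi_i(xx^T)_c$. Summing the terms in which every link equals $xx^T$, we obtain

$$e_c=\sum_{i=1}^k\Phi_i(ex^T)_c(I-S_{i-1})\cdots(I-S_1)x_c-(I-S_k)\cdots(I-S_1)x_c+\mathrm{Rem}_c . \tag{22}$$

The remainder is a sum of a bounded number of terms. Each has at least one link equal to the bias integral or to the noise $\Omega$ in (16).

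*Replacing the noise.* Given $x$, the noise links of a term are independent and centred, so a term containing one is centred. Let $z$ and $z'$ be independent families of standard Gaussian vectors. The family $\sigma_tz_{b'}(z'_b)^T$ has covariance exactly $\sigma_t^2\,\mathrm{Id}$.

By multilinearity, the expectation of any nonnegative quadratic form in the term is $\lesssim$ its value when each noise link is replaced by an independent family of this kind. This holds conditionally on $x$, so the quadratic form may depend on $x$.

For the purpose of bounding second moments, each remainder term is therefore a mixture of products (21), with total weight $\lesssim\sigma_t+\beta_t$. In these products, each $u^h$ and $v^h$ is either a fresh Gaussian family or of the form $(U_bx_b)$ with $\|U_b\|_{op}\le1$.

*The factors.* In every product in (21) or (22), the factors involve different batches, or $I_t$, and different Gaussian vectors. They are therefore independent. Let $u$ and $v$ be of the two types just described.

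Since $\operatorname{Var}(x_b^TZx_b)\le2\|Z\|^2$, the family $uv^T$ is white, and its means have operator norm at most one. By Lemmas 5 and 6(a), the same is true of $F=\Phi_i(uv^T)$. Moreover,

$$\big\|\mathbb E(F_c-\mathbb EF_c)(F_c-\mathbb EF_c)^T\big\|_{op}\lesssim\eta . \tag{23}$$

Indeed, by whiteness this matrix is at most a constant times the one obtained when $uv^T$ is replaced by independent standard Gaussian matrices. The latter is scalar by Schur's lemma, and (20) bounds it.

In particular $\|\mathbb EF_cF_c^T\|_{op}\lesssim1$. Also, $I-S_i$ is centred and white, with second moment $\lesssim\eta I$.

The family $ev^T=(L_bx_bv_b^T+\nu_bv_b^T)$ has spread at most $CM$, as one sees by taking $\Gamma_b=C(L_bL_b^T+\nu_b\nu_b^T)$. Its means have norm $|\cdot|$ at most $|L_b|$. By Lemma 6(a) and (20), $\Phi_i(ev^T)$ has spread $\lesssim M$, and $\mathbb E|\Phi_i(ev^T)_c|^2\lesssim M$. The same bounds hold for $\Phi_i(\hat xv^T)$, with $1+M$ in place of $M$.

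*Conclusion.* We apply Lemma 6(c) from left to right in each product. For (iii), the last factor is the white family $u^1_cx_c^T$ or $x_cx_c^T$. For (i), we use $\mathbb E\|Xu^1_c\|^2\le\|X\|^2$. The terms of (22) then satisfy the following bounds, in the sense of $\lesssim$.

| Term | Mean square divided by $d_c$ | Spread after multiplication by $x_c^T$ |
|---|---|---|
| $i=1$ | $\lvert\Phi_1(L^{t-1})_c\rvert^2+\eta M$ | $M$ |
| $i\ge2$ | $\eta M$ | $M$ |
| $(I-S_k)\cdots(I-S_1)x_c$ | $\eta^k$ | $\eta^{k-1}$ |
| Remainder | $(\sigma_t^2+\beta_t^2)(1+M)$ | $(\sigma_t^2+\beta_t^2)(1+M)$ |

The first entry uses $\mathbb E\,e_bx_b^T=L_b$ and (20). Since $\sigma_t^2+\beta_t^2\lesssim\eta$, this proves (i) and (iii).

For (ii), every term containing $I-S_1$ or a noise link has mean zero after multiplication by $x_c^T$. The term $i=1$ has mean $\Phi_1(L^{t-1})_c$. The other terms are mixtures of products of independent factors, with total weight $\lesssim\beta_t$. In each product, the mean of the first factor has norm $|\cdot|$ at most $C\sqrt{1+M}$, and the other means have operator norm at most one. ∎

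### 5.5 End of the proof of Theorem 1

Let $m_t=\max_{c\in I_t}\mathbb E\|e_c\|^2/d_c$, so that $\mathbb EM_t\le m_t$. Let $m^*_u=\max_{13\le t<u}m_t$. These expectations are conditional on $\mathcal G$. By Lemma 3 and Markov's inequality, we may assume that $m_{13}\lesssim n^{1-9\alpha}$.

Write $\Phi^t$ for the map $\Phi_1$ of round $t$, and put $\Psi_{t,u}=\Phi^u\cdots\Phi^{t+1}$. By Lemma 7(ii),

$$L^t=\Phi^tL^{t-1}+\Delta^t+\xi^t,\qquad\xi^t=L^t-\mathbb E[L^t\mid\mathcal F_{t-1}].$$

The $\xi^t$ are martingale differences. By Lemma 7(iii) and Jensen's inequality, the conditional spread of $\xi^t$ is $\lesssim M_{t-1}+r_t$. Iterating,

$$\Phi^uL^{u-1}=\Psi_{13,u}L^{13}+\sum_{t=14}^{u-1}\Psi_{t,u}\Delta^t+\sum_{t=14}^{u-1}\Psi_{t,u}\xi^t . \tag{24}$$

Each $\Phi^t$ contracts the norm $\max_c(\mathbb E|X_c|^2)^{1/2}$. The first two terms of (24) therefore have mean square $\lesssim m_{13}+u^2\beta_u^2(1+m^*_u)$.

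For the last term, Lemma 5 shows that each output coordinate of $\Psi_{t,u}$ has the form required in Lemma 6(b), with

$$\lambda_a^2\le\Big(1+c_0a^2\sum_{v=t+1}^uv^{-2}\Big)^{-1},\qquad\text{so that}\qquad\sum_{a\le2K}d_a\lambda_a^2\lesssim\frac{t^2}{\min(t,u-t)} .$$

By orthogonality of martingale differences, this term has mean square

$$\lesssim(m^*_u+r_u)\sum_{t<u}\frac t{n^2\min(t,u-t)}\lesssim(m^*_u+r_u)\frac u{n^2}\lesssim\eta\,(m^*_u+r_u).$$

Combining these bounds with Lemma 7(i) and (15) gives

$$m_u\lesssim\eta^{k-1}+n^{8-9\alpha}+\sigma_u^2+\eta\,m^*_u .$$

For large $J$, the coefficient of $m^*_u$, including its logarithmic factor, is below $1/2$. The other terms are nondecreasing in $u$. Moreover $\eta^{k-1}\le n^{-6s}$ and $n^{8-9\alpha}\le n^{-6s}$, while $n^{-6s}\le K^{-2s}$. By induction on $u$,

$$m_u\lesssim K^{-2s}+(un/K)^{4\alpha}\qquad\text{for }13\le u\le t_* .$$

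We now collect the contributions to $\|\hat f-f\|^2$.

- The degrees in $(14n,K]$ contribute, in conditional expectation,
$$\sum_\ell\hat\theta_\ell^2\,\mathbb E\|e_\ell\|^2\lesssim\sum_{\ell\le K}\ell^{1-2\alpha}\big(K^{-2s}+(\ell/K)^{4\alpha}\big)\lesssim K^{-2s}.$$
- By Lemma 3, the degrees at most $14n$ contribute $\lesssim n^{2+4\alpha}/J\lesssim K^{-2s}$ in expectation on $\mathcal E$.
- By (11), the estimation of the spectrum contributes $\sum_{\ell\le K}d_\ell(\hat\theta_\ell-\theta_\ell)^2\lesssim K^{2\alpha+1}/J\lesssim K^{-2s}$.
- The degrees above $K$ contribute $O(K^{-2s})$.

Markov's inequality gives (10), and Theorem 1 follows. ∎

## 6 Some perspectives and open questions

For typical spherical templates with a power-law spectrum, unknown rotations have a polynomial cost at any fixed noise level, and its exponent does not depend on the regularity. This contrasts with the regime of [9], [10], where the noise vanishes and the transformations can be estimated at the parametric rate.

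Our results have three limitations. The upper bound holds for most templates with a given spectrum, and we make no claim for all of them. The factor $J^{o(1)}$ is not identified, nor is the dependence on $\epsilon$. Finally, the estimator needs the regularity $s$, although it needs no other knowledge of the spectrum.

The exponent $2/5$ comes from the count in Lemma 1, which uses the fact that each representation of $SO(3)$ occurs only once in $L^2(S^2)$. The same count can be attempted on any compact homogeneous space. It would be interesting to know whether it always gives the optimal rate, and whether the marginal maximum likelihood estimator attains that rate.

## References

1. Abbe, E., Massoulié, L., Montanari, A., Sly, A., Srivastava, N.: Group synchronization on grids. Math. Stat. Learn. 1 (2018).
2. Al-Ghattas, O., Little, A., Sanz-Alonso, D., Sweeney, M.: Functional multi-reference alignment via deconvolution. arXiv:2506.12201.
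3. Atkinson, K., Han, W.: Spherical Harmonics and Approximations on the Unit Sphere: An Introduction. Springer (2012).
4. Bandeira, A.S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A., Wein, A.S.: Estimation under group actions: recovering orbits from invariants. Appl. Comput. Harmon. Anal. 66 (2023).
5. Bandeira, A.S., Niles-Weed, J., Rigollet, P.: Optimal rates of estimation for multi-reference alignment. Math. Stat. Learn. 2; arXiv:1702.08546.
6. Bendory, T., Edidin, D., Katz, J., Kreymer, S.: Orbit recovery for spherical functions. arXiv:2508.02674.
7. Bigot, J., Christophe, C., Gadat, S.: Random action of compact Lie groups and minimax estimation of a mean pattern. IEEE Trans. Inform. Theory 58 (2012).
8. Bigot, J., Gadat, S.: A deconvolution approach to estimation of a common shape in a shifted curves model. Ann. Statist. 38 (2010).
9. Bigot, J., Loubes, J.-M., Vimond, M.: Semiparametric estimation of rigid transformations on compact Lie groups. MICCAI Workshop on Mathematical Foundations of Computational Anatomy (2008).
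10. Bigot, J., Loubes, J.-M., Vimond, M.: Semiparametric estimation of shifts on compact Lie groups for image registration. Probab. Theory Related Fields 152 (2012).
11. Dou, Z., Fan, Z., Zhou, H.: Rates of estimation for high-dimensional multi-reference alignment. arXiv:2205.01847.
12. Fan, Z., Lederman, R.R., Sun, Y., Wang, T., Xu, S.: Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM. Ann. Statist. 52 (2024).
13. Knox, K.T., Thompson, B.J.: Recovery of images from atmospherically degraded short-exposure photographs. Astrophys. J. 193 (1974).
14. Liu, A., Moitra, A.: Algorithms from invariants: smoothed analysis of orbit recovery over SO(3). Preprint (2021).
15. Lust-Piquard, F., Pisier, G.: Non commutative Khintchine and Paley inequalities. Ark. Mat. 29 (1991).
16. Rudelson, M.: Random vectors in the isotropic position. J. Funct. Anal. 164 (1999).
17. Yang, Y., Barron, A.: Information-theoretic determination of minimax rates of convergence. Ann. Statist. 27 (1999).
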